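# Almost second order accuracy and a penalty-robust multigrid method for elliptic MPECs with a regular free boundary

Claude

*Autonomous unpublished manuscript*

**Abstract** Optimal control of the obstacle problem with control constraints is considered on the unit cube in dimension $n\le3$. The variational inequality is penalized, and the Laplacian is discretized by the standard stencil on a uniform grid. For smooth data, and near a solution with a smooth non-degenerate free boundary, transversal control constraints and quadratic growth, a penalty of smoothness order $k$ that is suitably coupled with the mesh size yields optimal states with maximum norm error $\mathcal O(h^{2k/(k+1)})$. Thus every order below two is attained. A one-dimensional example shows that the unpenalized discrete problem can have an error of at least $ch$ under the same assumptions. For $k\ge3$ and a sufficiently fine coarsest grid, a multigrid method of the second kind converges locally, with a contraction number that tends to zero with the penalty parameter. For $n=2,3$ it reaches the above accuracy at the cost of a bounded number of fine grid state and adjoint solves.

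**Keywords** Elliptic variational inequality · MPEC · Penalty method · A priori error estimates · Free boundary · Nonlinear multigrid

## 1 Introduction and problem formulation

This paper concerns the accuracy and the cost of smooth penalty methods for the problem

$$
(\mathcal P)\qquad
\begin{aligned}
\min\ \ &J(y,u)=\tfrac12\|y-y_d\|_{L^2}^2+\tfrac\nu2\|u\|_{L^2}^2\quad\text{over }y\in H^1_0(\Omega),\ u,\xi\in L^2(\Omega)\\
\text{s.t.}\ \ &-\Delta y=f+u+\xi,\quad y\ge0,\quad \xi\ge0,\quad (y,\xi)=0,\quad a\le u\le b .
\end{aligned}
$$

Here $\Omega=(0,1)^n$ with $n\le3$, and $\nu>0$ and $-\infty\le a<b\le\infty$ are constants. The data satisfy $f,y_d\in C^\infty(\Omega)\cap\mathcal W$, where $\mathcal W:=\bigcap_{r<\infty}W^{2,r}(\Omega)$.

Hintermüller and Kopacka [7] treat this mathematical program with equilibrium constraints (MPEC) by replacing $\xi$ with a smoothed penalty $\alpha^{-1}\max_\varepsilon(0,-y)$ and applying multigrid methods to the discretized optimality system. They prove convergence of stationary points as $\alpha\to0$, and convergence of a multigrid method of the second kind for *fixed* $\alpha$ and $\varepsilon$. Their coupling of $\alpha$ with the mesh size $h$ rests on a heuristic bound $\mathcal O(\alpha^s+h^2)$ for the state error [7, Sect. 5.3]. The exponents $s=1$ (for $\varepsilon/\alpha\to0$) and $s=1/2$ (for fixed $\varepsilon$) come from experiments, and second order accuracy of the discrete MPEC is assumed.

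The estimates known to us are considerably weaker. Meyer and Thoma [12] analyze the unpenalized finite element discretization under quadratic growth and obtain essentially first order in $h$ at best. Schiela and Wachsmuth [14] derive rates for the control with respect to the regularization parameter in function space. Ahmad Ali, Deckelnick and Hinze [1] pass to the limit in both parameters, without rates. The basic obstruction is that a comparison of cost values under quadratic growth gives only the square root of the error committed in the state equation.

We remove this loss for solutions with a regular free boundary (Assumption 2.1). The relevant parameters are the width $\delta$ of the layer in which the penalty switches on and the smoothness order $k$ of the penalty.

1. If $h\le\delta^{1+1/k}$, the error of the optimal state is exactly of order $\delta^2$ (Theorem 4.5). This gives both exponents observed in [7]. It yields the rates $h^{4/3}$ and $h^{3/2}$ for the global $C^1$- and $C^2$-penalties of [7], and every order below two for smoother penalties.
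2. For $k\ge3$ and level-dependent penalties, the multigrid method of the second kind converges locally, with a coarsest grid that is independent of the final penalty parameter (Theorem 5.2).
3. The discrete MPEC is in general *not* second order accurate: in a convex example with $n=1$ its error is at least $ch$ (Theorem 6.1). There, on one and the same grid, the penalized problem is almost a full order more accurate than its limit as $\alpha\to0$.

The main device is the unknown $p-\theta\cdot\nabla y$, where $p$ is the adjoint state and $\theta$ is a fixed vector field. By translation invariance, the singular terms in its equation cancel up to a defect in the discrete chain rule. This substitution is related to material derivatives in shape calculus and to Alinhac's good unknown [2]. Giles and Ulbrich [5] showed, for shocks in conservation laws, that discrete adjoints converge when the layer is spread over a growing number of cells. Second order expansions for the obstacle problem with a regular free boundary are due to Serfaty and Serra [15].

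Section 2 contains the assumptions and the discretization, and Sect. 3 studies the penalty layer. The error estimate is proved in Sect. 4, the multigrid method is analyzed in Sect. 5, and Sect. 6 gives the example. Standard facts on difference operators are collected in the appendix.

## 2 Penalization and discretization

Let $S(u)$ be the solution of the obstacle problem, $j(u):=J(S(u),u)$, and let $P$ be the projection onto $[a,b]$. For a feasible control $\bar u$ put
$$\bar y:=S(\bar u),\quad g:=-(f+\bar u),\quad \Lambda:=\{x\in\Omega:\bar y(x)=0\},\quad \Omega^+:=\Omega\setminus\Lambda .$$
By $Gv$ we denote the solution $z\in H_0^1(\Omega^+)$ of $-\Delta z=v$ in $\Omega^+$, extended by zero. The adjoint state is $\bar p:=G(y_d-\bar y)$.

**Assumption 2.1**

(i) $\bar u\in C(\bar\Omega)$. The set $\Lambda$ is compact, and it is the closure of a nonempty open set with $C^\infty$-boundary $\Gamma$. Further, $g>0$ on $\Lambda$ and $g<0$ on $\partial\Omega$.

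(ii) There is $c_0>0$ such that $j(u)\ge j(\bar u)+c_0\|u-\bar u\|_{L^2}^2$ for all feasible $u$ in an $L^2$-neighborhood of $\bar u$.

(iii) $a,b\ne0$, and $\nabla\bar p\ne0$ on $\Sigma:=\{\bar p=\nu a\}\cup\{\bar p=\nu b\}$.

Sufficient conditions for (ii) are given in [4, 10]. Condition (iii) is void without control constraints. Examples in every dimension are given in Sect. 6.

By (i) the critical cone of the obstacle problem is the subspace $H^1_0(\Omega^+)$. Mignot's theorem [13], which identifies the directional derivative of $S$ with the solution of the variational inequality on this cone, shows that $S$ has the Gâteaux derivative $G$ at $\bar u$. Hence $\bar u=P(\bar p/\nu)$. Elliptic regularity, with odd reflection at $\partial\Omega$, gives $\bar y\in\mathcal W$ and $\bar p\in W^{2,r}(\Omega^+)$ for all $r<\infty$. In particular $\bar u$ is Lipschitz continuous, and $\Sigma$ is a compact $C^2$-hypersurface in $\Omega^+$ or empty. We write $\chi_{\mathcal I}$ for the characteristic function of the open set $\mathcal I:=\{\nu a<\bar p<\nu b\}$.

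Let $d$ be the signed distance to $\Gamma$, positive in $\Omega^+$, and put $\partial_d:=\nabla d\cdot\nabla$ and $N_s:=\{d\le s\}$. Since $P$ is affine near $0$, the pair $(\bar y,\bar p)$ solves a linear Dirichlet problem with smooth data near $\Gamma$. We can therefore fix small $d_0,g_0>0$ and a neighborhood $\Omega_\partial$ of $\partial\Omega$, disjoint from $N_{5d_0}$, such that:

- $d$ is smooth on $\{|d|\le5d_0\}$, and $\bar y,\bar p,\bar u$ are smooth on $\{0\le d\le5d_0\}$;
- $g\ge2g_0$ on $N_{5d_0}$ and $g\le-g_0$ on $\Omega_\partial$;
- $\bar y/d^2$ has a positive lower bound on $\Omega^+\setminus\Omega_\partial$.

We write the penalty as $\beta(y):=\varphi(-y/\delta^2)$ with $\delta>0$.

**Definition 2.2** Let $k\ge1$ be an integer. A convex function $\varphi\in C^1(\mathbb R)$ is a *profile of order $k$*, with constants $t_1,c_1>0$, if $\varphi(t_1)\ge\|g\|_{L^\infty}+2$ and
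$$\varphi(t)=\int_{[0,t_1]}(t-\tau)_+^k\,d\mu(\tau)\qquad\text{for }t\le t_1,\tag{2.1}$$
where $\mu$ is a signed measure of total variation at most $c_1$.

The simplest example is $\varphi(t)=t_+^k$ with $k\ge2$. The profile may depend on $\delta$, provided that $k,t_1,c_1$ do not. The penalties of [7] are discussed in Remark 4.6.

Grid functions are defined on $\Omega\cap h\mathbb Z^n$, $1/h\in\mathbb N$, with zero boundary values. Continuous functions are identified with their nodal values. We use the $(2n+1)$-point Laplacian $\Delta_h$, the one-sided differences $\partial_i^\pm$, the forward gradient $\nabla_h$, and the product $(v,w)_h=h^n\sum vw$. The associated norms are $\|\cdot\|_r$, or $\|\cdot\|_{r,A}$ for the nodes in a set $A$. We also need the weak norm
$$\|m\|_*:=\sup\{(m,v)_h:\ \|v\|_2+\|\nabla_hv\|_1\le1\}\le\|m\|_2 .$$
Let $E$ be multilinear interpolation. Its adjoint $T$, defined by $(Tv,w)_h=(v,Ew)$, takes averages against the hat functions. Finally $R:=\Delta_h^{-1}T\Delta$.

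The discrete problem $(\mathcal P_{\delta,h})$ is to minimize $j_h(u):=\frac12\|y-y_d\|_2^2+\frac\nu2\|u\|_2^2$ subject to $a\le u\le b$. Its state $y=S_h(u)$ and adjoint state $p=p_h(u)$ solve
$$-\Delta_hy-\beta(y)=f+u,\qquad -\Delta_hp-\beta'(y)p=y_d-y.\tag{2.2}$$
The gradient of $j_h$ is $\nu u-p_h(u)$, so $u$ is *stationary* if
$$u=F_h(u):=P(p_h(u)/\nu).$$

Throughout Sects. 3–5, Assumption 2.1 holds, $\varphi$ has order $k$, $\delta$ is sufficiently small, and
$$h\le\delta^{1+1/k}.\tag{2.3}$$
Constants in $\lesssim$ and $\mathcal O(\cdot)$ depend only on the data, $\bar u$, $k$, $t_1$ and $c_1$, unless stated otherwise.

## 3 The penalty layer

For $\delta\le\sigma\le d_0$, a grid function $c\ge0$ is called a *$\sigma$-layer potential* if $c=0$ on $\{d>\sigma\}$ and $c\ge\sigma^{-2}$ on $\{d<-\sigma\}$. It is then also an $s$-layer potential for $\sigma\le s\le d_0$.

**Lemma 3.1** *Let $c$ be a $\sigma$-layer potential, $L:=-\Delta_h+c$, $\|v\|_L^2:=(Lv,v)_h$ and $z:=L^{-1}\psi$. Then*

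(i) $0\le L^{-1}\chi_{N_\sigma}\lesssim\sigma^2$;

(ii) $\|z\|_{\infty,N_\sigma}\lesssim\sigma\|\psi\|_6$;

(iii) $\|v\|_{2,N_\sigma}\lesssim\sigma\|v\|_L$ *for all $v$;*

(iv) $\|\nabla_h(z-TGE\psi)\|_2+\|\nabla_hz\|_{2,N_\sigma}+\sigma^{-1}\|z\|_{2,N_\sigma}\lesssim\sigma^{1/2}\|\psi\|_2$.

*Proof* (i) Let $\sigma\le s\le d_0$. Define $\Psi\in C^{1,1}$ by $\Psi=As\sigma$ on $(-\infty,-3\sigma]$ and $\Psi'(t)=2(2s-t)$ on $[-2\sigma,2s]$, with $\Psi'$ affine in between. Put $\Phi:=\Psi(\min(d,s))$.

On $N_s$ we have $-\Delta_h\Phi\ge-\Delta_h\Psi(d)$, and second differences are averages of second derivatives. Thus $-\Delta_h\Phi\ge2-C(s+h)\ge1$ on $\{-\sigma\le d\le s\}$, as $d_0$ is small. On $\{d<-\sigma\}$ we get $L\Phi\ge(A-C)s/\sigma\ge1$ for a large constant $A$. On $\{d>s\}$ the function $\Phi$ is maximal. Altogether
$$L\Phi\ge\chi_{N_s},\qquad\Phi\lesssim s^2,\qquad\Phi\lesssim s\sigma\ \text{ on }N_\sigma,\qquad\Phi\ge s^2\ \text{ outside }N_s .$$
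Comparison proves (i).

(ii) If $\psi$ is supported in $N_s$, then Hölder's inequality, (i) and Lemma A.1(i) give
$$|z|\le(L^{-1}\chi_{N_s})^{2/3}(L^{-1}|\psi|^3)^{1/3}\lesssim s^{4/3}\|\psi\|_6 .$$
If $\psi$ vanishes on $N_s$, comparison gives $|z|\le s^{-2}\|z\|_\infty\Phi$, hence $|z|\lesssim(\sigma/s)\|z\|_\infty$ on $N_\sigma$. Now split $\psi$ at the levels $d=s_i:=2^i\sigma\le d_0$. On $N_\sigma$, the piece between $s_i$ and $s_{i+1}$ contributes $\mathcal O(\sigma s_i^{1/3})\|\psi\|_6$. The innermost and outermost pieces contribute $\mathcal O(\sigma)\|\psi\|_6$. Summation proves (ii).

(iii) We have $\|Ev\|_{L^2(N_{-2\sigma})}\le\sigma\|v\|_L$. Integration along normals, starting in $\{-3\sigma<d<-2\sigma\}$, yields
$$\|Ev\|_{L^2(N_{2\sigma})}+\sigma^{1/2}\|Ev\|_{L^2(\Gamma)}\lesssim\sigma\|v\|_L,\tag{3.1}$$
which implies (iii).

(iv) Let $\|\psi\|_2=1$ and $Z:=GE\psi$, so that $\|Z\|_{H^2(\Omega^+)}\lesssim1$. Put $Z_\sigma:=\zeta(d/\sigma)Z$, where $\zeta$ is smooth, $\zeta=0$ on $(-\infty,2]$ and $\zeta=1$ on $[3,\infty)$. Since $Z=0$ on $\Gamma$, Lemma A.1(iv) gives $\|Z-Z_\sigma\|_{H^1}\lesssim\sigma^{1/2}$.

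Let $v:=z-TZ_\sigma$ and note that $cTZ_\sigma=0$. Using Lemma A.1(iv) and then Green's formula on $\Omega^+$, we find
$$
\begin{aligned}
\|v\|_L^2&=(\psi,v)_h-(\nabla_hTZ_\sigma,\nabla_hv)_h=(E\psi,Ev)-(\nabla Z,\nabla Ev)+\mathcal O(\sigma^{1/2})\|v\|_L\\
&=\int_\Lambda E\psi\,Ev+\int_\Gamma\partial_dZ\,Ev+\mathcal O(\sigma^{1/2})\|v\|_L .
\end{aligned}
$$
By (3.1), $\|v\|_L\lesssim\sigma^{1/2}$. As $z=v$ on $N_{\sigma+h}$, assertion (iv) follows with (iii). $\square$

We next locate the layer. Let $\mathcal U:=\{u:\|u-\bar u\|_\infty\le\eta_0\}$ with a small constant $\eta_0\le\min(1,g_0)$. Evaluating (2.2) at a minimum of $y$ gives $\beta(y)\le\|f+u\|_\infty$. For $u\in\mathcal U$ we therefore have
$$y>-t_1\delta^2,\qquad|\Delta_hy|\lesssim1.\tag{3.2}$$
Put $\hat y:=S_h(T\bar u)$ and $\hat e:=\hat y-\bar y$. With $w:=u-T\bar u$,
$$y-\hat y=\tilde L^{-1}w,\qquad\tilde L:=-\Delta_h+\tilde c,\qquad\tilde c:=-\int_0^1\beta'(\hat y+t(y-\hat y))\,dt\ge0.\tag{3.3}$$
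The same formula for two arbitrary controls shows that $\|S_h(u)-S_h(u')\|_\infty\lesssim\|u-u'\|_2$.

**Lemma 3.2**

(i) *For $v\in L^\infty(\Omega)$ we have $\|S_h(Tv)-S(v)\|_\infty\le C(\|v\|_{L^\infty})\,\delta^2$. In particular $\|\hat e\|_\infty\lesssim\delta^2$.*

(ii) *There is $C_0\ge1$ such that for $u\in\mathcal U$ and*
$$\sigma:=C_0(\delta+\|w\|_6)\tag{3.4}$$
*we have $y\ge0$ on $\{d>\sigma\}$ and $\beta(y)\ge g_0/2$ on $\{d<-\sigma\}$. Both $-\beta'(y)$ and $\tilde c$ are $\sigma$-layer potentials.*

(iii) $\|\nabla_h\hat e\|_{2,N_{3d_0}}\lesssim\delta^{3/2}$.

(iv) $\|p_h(u)-\bar p\|_\infty\lesssim\sigma$ *for $u\in\mathcal U$.*

The constants do not depend on $\eta_0$, so $\sigma$ may be assumed as small as needed.

*Proof* (i) The function $Y:=S(v)$ lies in $\mathcal W$, and its multiplier satisfies $0\le\xi\le\|f+v\|_{L^\infty}$ [9]. We have $-\Delta_hRY=T(f+v)+T\xi$ and $|RY-Y|\lesssim\delta^2$ by Lemma A.1(ii). Thus $RY+C\delta^2\ge0$ is a supersolution of the penalized equation with right hand side $T(f+v)$.

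If $T\xi(x)>0$, then $Y$ and $\nabla Y$ vanish at a point within distance $\sqrt nh$ of $x$. So $Y(x)\lesssim h^{2-n/r}\le\delta^2$ for large $r$. Since $\varphi(t)\ge t/t_1$ for $t\ge t_1$, a large constant $C'$ gives $\beta(RY-C'\delta^2)\ge T\xi$. Hence $RY-C'\delta^2$ is a subsolution. Comparison and $|Tf-f|\lesssim\delta^2$ prove (i).

(ii) Call $s$ *admissible* for $y$ if $y\ge0$ on $\{d>s\}$ and $\beta(y)\ge g_0/2$ on $\{d<-s\}$. We claim that, for suitable constants $C$ and $\kappa>0$, a number $s\in[C\delta,d_0]$ is admissible if
$$|y-\bar y|\le\kappa\max(s,d)^2\quad\text{at all nodes}.\tag{3.5}$$
Indeed, (3.5) gives $y\ge0$ on $\{d>s\}\setminus\Omega_\partial$. This extends to $\Omega_\partial$, where $-\Delta_hy\ge0$.

Suppose that $\beta(y(x_0))<g_0/2$ and $d(x_0)<-s$. Let $x_1$ maximize $y-g_0|x-x_0|^2/(8n)$ over the nodes of the ball $B_s(x_0)\subset\Lambda$. Then $y(x_1)\ge y(x_0)$, so $\Delta_hy(x_1)>g_0/2$. Consequently $x_1$ has a neighbor outside the ball, and $y(x_1)\ge g_0s^2/(32n)-t_1\delta^2$. This contradicts (3.5) and proves the claim.

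By (i), every $s\in[C_0\delta,d_0]$ is admissible for $\hat y$ if $C_0$ is large. For small $\eta_0$ and $\delta$, the number $d_0$ is admissible for $y$. Let $s\ge\sigma$ be admissible for $y$. Convexity gives $\varphi'(t)\ge\varphi(t)/t_1$ for $t\le t_1$. Hence $\tilde c$ and $-\beta'(y)$ are at least $g_0/(2t_1\delta^2)$ on $\{d<-s\}$, and both are $s$-layer potentials. Lemma 3.1(ii), Lemma A.1(i) and (3.3) yield
$$|y-\bar y|\lesssim\delta^2+\max(s,d)\|w\|_6 .$$
For large $C_0$ this implies (3.5) with $\max(s/2,\sigma)$ in place of $s$. After finitely many steps we reach $\sigma$.

(iii) On $N_{4d_0+h}$ define $y^\circ$ by $\beta(y^\circ)=-(f+T\bar u)$. The inverse of $\varphi$ is Lipschitz continuous on $[g_0,\varphi(t_1)]$, so $|y^\circ|+|\nabla_hy^\circ|\lesssim\delta^2$. Consider the product $(-\Delta_h\hat e)(\hat e-y^\circ)$.

- On $\{d<-C_0\delta\}$ it equals $(\beta(\hat y)-\beta(y^\circ))(\hat y-y^\circ)\le0$.
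- On $\{|d|\le C_0\delta\}$ it is $\mathcal O(\delta^2)$.
- On $\{C_0\delta<d\le4d_0\}$ it is $\mathcal O(h^2\delta^2)$.

Multiply by $\zeta^2$, where $\zeta$ is a smooth cutoff supported in $N_{4d_0}$ and equal to one near $N_{3d_0}$. The sum over the grid is at most $C\delta^3$. Summation by parts and Young's inequality give (iii).

(iv) Let $\tilde p\in\mathcal W$ extend $\bar p|_{\Omega^+}$. If $y\ge0$ on $\{d>s\}$ for some $s\ge\delta$, then $|\Delta_h(p-R\tilde p)|\lesssim\|y-\bar y\|_\infty+\delta^2$ on this set. Since $|\bar p|\lesssim s$ on $N_s$, the maximum principle gives, for any control $u$ with this property,
$$\|p-\bar p\|_\infty\lesssim\|p\|_{\infty,N_s}+s+\|y-\bar y\|_\infty.\tag{3.6}$$
Take $s=\sigma$ and apply Lemma 3.1(ii). $\square$

## 4 The optimal control problem

We first introduce the operator that will turn out to be the derivative of the adjoint state. For $v\in L^2(\Omega)$ let $Kv$ vanish on $\Lambda$ and solve
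$$-\Delta Kv=-Gv\ \text{ in }\Omega^+,\qquad Kv=g^{-1}\,\partial_d\bar p\,\partial_dGv\ \text{ on }\Gamma,\qquad Kv=0\ \text{ on }\partial\Omega .$$
Then $K$ is bounded from $L^2(\Omega)$ to $H^1(\Omega^+)$. By $W^{2,6}$-regularity and the maximum principle, it is also bounded from $L^6$ to $L^\infty$. It is self-adjoint on $L^2(\Omega)$, because Green's formula gives
$$(Kv,v')=-(Gv,Gv')+\int_\Gamma g^{-1}\,\partial_d\bar p\,\partial_dGv\,\partial_dGv'.$$

We have $\partial_d\bar y=gd+\mathcal O(d^2)$ for $d\ge0$. Hence, for small $d_0$, the field $(\bar p/\partial_d\bar y)\nabla d$ is smooth on $\{0\le d\le d_0\}$. Extend it to a smooth field $\theta$ with support in $\{|d|<2d_0\}$. Then
$$\bar\rho:=\bar p-\theta\cdot\nabla\bar y\in\mathcal W\cap H_0^1(\Omega),\qquad\bar\rho=0\ \text{ on }N_{d_0}.$$

Let $D_iv(x)$ be the derivative at $x$ of the polynomial that interpolates $v$ at $x,x+he_i,\dots,x+(k+1)he_i$. The operator $D=(D_i)$ commutes with $\Delta_h$ and is at least second order accurate. It is used only in the analysis. The commutators
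$$Bv:=\Delta(\theta\cdot\nabla v)-\theta\cdot\nabla\Delta v,\qquad B_hv:=\Delta_h(\theta\cdot Dv)-\theta\cdot D\Delta_hv$$
are second order operators; indeed
$$B_hv=\Delta_h\theta\cdot Dv+\sum_{i,\pm}\partial_i^\pm\theta\cdot\partial_i^\pm Dv .$$
After one integration or summation by parts, $(Bv,v')$ and $(B_hv,v')_h$ contain only first derivatives or differences of $v$ and $v'$. They are always understood in this way.

**Lemma 4.1** *Let $L,\tilde L$ belong to $\sigma$-layer potentials and $z:=\tilde L^{-1}w$. Then*
$$\|\theta\cdot Dz+L^{-1}(B_hz-z-\theta\cdot Dw)-TKEw\|_2\lesssim\sigma^{1/2}\|w\|_2 .$$

*Proof* Let $\|w\|_2=\|\psi\|_2=1$, $Z:=GEw$, $Z':=GE\psi$ and $z':=L^{-1}\psi$. The function $KEw-\theta\cdot\nabla Z$ lies in $H^1_0(\Omega^+)$, and its negative Laplacian is $BZ-Z-\theta\cdot\nabla Ew$. Therefore
$$(TKEw,\psi)_h=(\theta\cdot\nabla Z,E\psi)+(BZ,Z')-(Z,Z')+(Ew,\operatorname{div}(\theta Z')).$$
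The discrete expression, tested with $\psi$, equals
$$(\theta\cdot Dz,\psi)_h+(B_hz,z')_h-(z,z')_h-(w,D^*(\theta z'))_h .$$
Only first differences of $z,z'$ occur here. By Lemma 3.1(iv), replacing $z,z'$ with $TZ,TZ'$ causes an error $\mathcal O(\sigma^{1/2})$. By Lemma A.1(iv), each of the four resulting terms differs from its continuous counterpart by $\mathcal O(h^{1/2})$. $\square$

Call $u\in\mathcal U$ *resolved* if it is stationary, or if $|\nabla_h^iu|\le\delta^{-i}$ on $\{|d|\le4d_0\}$ for $1\le i\le k$. From now on $L:=-\Delta_h-\beta'(y)$ with $y=S_h(u)$, and $\sigma$ is given by (3.4). The next lemma determines the coupling (2.3).

**Lemma 4.2** *For resolved $u$, the chain rule defect $\mathfrak d:=\theta\cdot(D\beta(y)-\beta'(y)Dy)$ satisfies $\|L^{-1}\mathfrak d\|_2\lesssim\sigma^2$.*

*Proof* (i) *Regularity on the scale $\delta$.* Let $x_0$ be a node in $X:=\{y<0,\ |d|\le3d_0\}\subset N_\sigma$. Rescale by $x=x_0+\delta x'$ and $Y=y/\delta^2$. On the grid of size $\lambda:=h/\delta$,
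$$-\Delta_\lambda Y=\varphi(-Y)+f+u,\qquad-\Delta_\lambda p=-\varphi'(-Y)p+\delta^2(y_d-y).$$
By (3.2), $Y(0)<0$ and Harnack's inequality for $Y+t_1$, the function $Y$ is bounded on every fixed ball. So are $u$ and $p$.

Suppose that $Y$ and $u$ have bounded differences up to order $i\le k$. Then $Y$ locally has an interpolant that is bounded in $W^{i,\infty}$. As $\varphi^{(k)}$ is bounded on $(-\infty,t_1]$, the differences of $\varphi(-Y)$ up to order $i$ are bounded too. The gradient estimate in Lemma A.1(iii) now bounds the differences of $Y$ of order $i+1$ on a smaller ball.

If $u$ is stationary, it is an affine function of $p$ on these balls, because $|p|\lesssim\sigma$ there. For $i\le k-1$ the same argument, applied to the second equation, raises the order for $p$ and $u$ from $i$ to $i+1$. In either case induction bounds the differences of $Y$ up to order $k+1$ on $B_3$.

(ii) *The defect on a ball.* Fix $\tau\in[0,t_1]$ and a direction $i$, and put $V:=-Y-\tau$. We estimate
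$$D_i(V_+^k)-kV_+^{k-1}D_iV\tag{4.1}$$
on the rescaled grid, where $V_+^0:=\chi_{\{V>0\}}$. By (i), the interpolating polynomial of $V$ on a stencil has bounded derivatives. So (4.1) is $\mathcal O(\lambda^{k+1})$ if $V>0$ on the whole stencil, and it vanishes if $V\le0$ there.

Otherwise the stencil contains a *cut edge* $e$, which joins $\{V>0\}$ to $\{V\le0\}$. Let $s_e\lesssim1$ be the absolute difference quotient of $V$ on $e$. All difference quotients on the stencil are $\mathcal O(s_e+\lambda)$, and $|V|\lesssim\lambda(s_e+\lambda)$ there. Thus (4.1) is $\mathcal O(\lambda^{k-1}s_e+\lambda^k)$.

Let $\zeta\ge0$ be a smooth cutoff, equal to one on $B_2$ and supported in $B_3$. Test the bounded function $\Delta_\lambda V$ with $\zeta\chi_{\{V>0\}}$ and sum by parts. Edges inside $\{V>0\}$ contribute $\mathcal O(1)$ in total, and all cut edges contribute with the same sign. Hence the cut edges in $B_2$ satisfy $\lambda^{n-1}\sum s_e\lesssim1$.

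It follows that (4.1) has $\ell^1$-norm $\mathcal O(\lambda^k)$ on $B_1$. We integrate with respect to $\mu$, scale back and use (2.3):
$$\delta^{-n}\|\mathfrak d\|_{1,B_\delta(x_0)}\lesssim\delta^{-1}(h/\delta)^k\le1 .$$

(iii) *Summation.* Choose a maximal $\delta/2$-separated set of nodes $x_l\in X$. The balls $B_\delta(x_l)$ cover the support of $\mathfrak d$, and the doubled balls have bounded overlap. For $z:=L^{-1}|\psi|$, the local maximum principle in Lemma A.1(iii) gives
$$|(L^{-1}\mathfrak d,\psi)_h|\lesssim\sum_l\delta^n\|z\|_{\infty,B_\delta(x_l)}\lesssim\|z\|_{1,N_{3\sigma}}+\delta^2\|\psi\|_2 .$$
By Lemma 3.1(i) and the symmetry of $L$, this is $\mathcal O(\sigma^2)\|\psi\|_2$. $\square$

**Proposition 4.3** *For resolved $u$ and $w=u-T\bar u$ we have $p_h(u)-\bar p=TKEw+m$, where*
$$\|m\|_2\lesssim\sigma^{3/2},\qquad\|m\|_*\lesssim\sigma^2+\sigma^{1/2}\|w\|_2.\tag{4.2}$$

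*Proof* Apply $\theta\cdot D$ to the state equation and subtract the result from the adjoint equation. This gives
$$L(p-\theta\cdot Dy)=y_d-y-\theta\cdot D(f+u)+B_hy-\mathfrak d .$$
In the same way $-\Delta\bar\rho=y_d-\bar y-\theta\cdot\nabla(f+\bar u)+B\bar y$ in $\Omega^+$. Consequently
$$-\Delta_hR\bar\rho=y_d-\bar y-\theta\cdot D(f+T\bar u)+B_h\bar y+\mathcal O(\delta^2+\chi_{N_\sigma}).$$
On $\{d>\sigma\}$ this follows from Taylor's formula and Lemma A.1(ii). On $N_\sigma$ every term is bounded, since $\bar u$ and $\nabla\bar y$ are Lipschitz continuous there.

Further, $|R\bar\rho|\lesssim\delta^2$ on the support of $\beta'(y)$, so $|L^{-1}(\beta'(y)R\bar\rho)|\lesssim\delta^2$ by Lemma A.1(i). We subtract the two discrete identities and use Lemmas 3.1(i) and 4.2. With $e:=y-\bar y$,
$$p-\theta\cdot Dy-\bar\rho=L^{-1}(B_he-e-\theta\cdot Dw)+m_0,\qquad\|m_0\|_2\lesssim\sigma^2,\tag{4.3}$$
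that is,
$$p-\bar p=\theta\cdot De+L^{-1}(B_he-e-\theta\cdot Dw)+\theta\cdot(D\bar y-\nabla\bar y)+m_0 .$$
Insert $e=\tilde L^{-1}w+\hat e$. By Lemma 4.1 and $\|w\|_2\le\sigma$, the terms containing $w$ equal $TKEw$ up to an error that satisfies (4.2). Three terms remain.

The term $\theta\cdot(D\bar y-\nabla\bar y)$ is $\mathcal O(h)$ within distance $\mathcal O(h)$ of $\Gamma$ and $\mathcal O(h^2)$ elsewhere. It satisfies (4.2) by Lemma A.1(v).

The term $\theta\cdot D\hat e$ has $\ell^2$-norm $\mathcal O(\delta^{3/2})$ by Lemma 3.2(iii). Summation by parts gives $\|\theta\cdot D\hat e\|_*\lesssim\|\hat e\|_\infty\lesssim\delta^2$.

For the last term let $\|\psi\|_2=1$ and $Z':=GE\psi$. Then
$$(L^{-1}B_h\hat e,\psi)_h=(B_h\hat e,L^{-1}\psi-TZ')_h+(\hat e,B_h^*TZ')_h .$$
The first summand is $\mathcal O(\delta^{3/2}\sigma^{1/2})$ by Lemmas 3.2(iii) and 3.1(iv). The second is $\mathcal O(\delta^2)$, because $\nabla Z'$ has bounded variation and hence $\|B_h^*TZ'\|_1\lesssim1$. Thus $\|L^{-1}(B_h\hat e-\hat e)\|_2\lesssim\sigma^2$. $\square$

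Define $M:=\nu^{-1}\chi_{\mathcal I}K$ and $M_h:=TME$. The operator $M$ maps $L^2$ boundedly into piecewise $H^1$-functions, and $L^6$ into $L^\infty$. Lemma A.1(iv) and Hölder's inequality give
$$\|(I-ET)M\|_{L^2\to L^2}\lesssim h^{1/2},\qquad\|(I-ET)M\|_{L^6\to L^6}\lesssim h^{1/6}.\tag{4.4}$$
In particular $M$ is compact on both spaces.

**Lemma 4.4** *For small $h$, the operator $(I-M_h)^{-1}$ exists and is uniformly bounded in each of the norms $\|\cdot\|_2$, $\|\cdot\|_6$ and $\|\cdot\|_*$.*

*Proof* Fix $v\in C_c^\infty(\mathcal I)$. Let $\bar u^\delta$ be a mollification, on the scale $\delta$, of a Lipschitz extension of $\bar u$. For small $t\ge0$ and $\delta$, the control $u_t:=\bar u^\delta+tv$ is resolved, with $\sigma\le C_v(\delta+t)$. We insert Proposition 4.3 into
$$j_h(u_t)-j_h(u_0)=\int_0^t(\nu u_s-p_h(u_s),v)_h\,ds$$
and let $\delta\to0$. By Lemma 3.2(i), and since $\nu\bar u=\bar p$ on $\mathcal I$,
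$$j(\bar u+tv)-j(\bar u)=\tfrac12t^2(\nu v-Kv,v)+\mathcal O_v(t^{5/2}).$$
The control $\bar u+tv$ is feasible for small $t$. Assumption 2.1(ii) thus gives $(\nu v-Kv,v)\ge2c_0\|v\|_{L^2}^2$, and by density this holds on $L^2(\mathcal I)$.

A solution of $v=Mv$ lies in $L^2(\mathcal I)$ and satisfies $(\nu v-Kv,v)=0$, so it vanishes. By the Fredholm alternative, $I-M$ is invertible on $L^2$ and $L^6$. By (4.4), $I-ETM$ is uniformly invertible. So are $I-MET$ and $I-M_h$, since
$$(I-MET)^{-1}=I+M(I-ETM)^{-1}ET,\qquad(I-M_h)^{-1}=I+T(I-MET)^{-1}ME .$$
Finally, $(KEm,v)=(m,TKv)_h\lesssim\|m\|_*\|v\|_{L^2}$, because $Kv$ has bounded variation. Hence $\|MEm\|_{L^2}\lesssim\|m\|_*$, and the last formula gives the bound in $\|\cdot\|_*$. $\square$

We can now prove the main result.

**Theorem 4.5** *Let Assumption 2.1 hold and let $\varphi$ have order $k$. There are $\eta,\delta^*>0$ such that the following holds for $\delta\le\delta^*$ and $h\le\delta^{1+1/k}$. Problem $(\mathcal P_{\delta,h})$ has a local solution in the ball $\{\|u-\bar u\|_2\le\eta\}$. Every stationary point $u$ in this ball, with state $y$ and adjoint state $p$, satisfies*
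$$\delta^2\lesssim\|y-\bar y\|_2\le\|y-\bar y\|_\infty\lesssim\delta^2,$$
$$\|u-\bar u\|_2+\|p-\bar p\|_2\lesssim\delta^{3/2},\qquad\|u-\bar u\|_\infty+\|p-\bar p\|_\infty\lesssim\delta .$$
*In particular, the choice $\delta=h^{k/(k+1)}$ gives*
$$\|y-\bar y\|_\infty\lesssim h^{2k/(k+1)} .$$
*If $\bar u$ is the only global solution of $(\mathcal P)$, then all global solutions of $(\mathcal P_{\delta,h})$ lie in the ball.*

*Proof* (i) *Stationary points in $\mathcal U$.* Let $q:=p-\bar p$. By Lemma 3.2(iv), $\|q\|_\infty+\|w\|_\infty\lesssim\sigma$. Write
$$w=P(p/\nu)-P(\bar p/\nu)+\bar u-T\bar u=\nu^{-1}\chi_{\mathcal I}\,q+m_1 .$$
By Assumption 2.1(iii), the linearization of $P$ is exact outside an $\mathcal O(\sigma)$-neighborhood of $\Sigma$. Thus $m_1=\mathcal O(\sigma)$ within distance $\mathcal O(\sigma)$ of $\Gamma\cup\Sigma$. Elsewhere $m_1=\bar u-T\bar u$ has $\ell^2$-norm $\mathcal O(h^2)$. Moreover, Lemma A.1(iv) gives
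$$\|\nu^{-1}\chi_{\mathcal I}TKEw-M_hw\|_2\lesssim h^{1/2}\|w\|_2 .$$
Proposition 4.3 and Lemma A.1(v) now show that $(I-M_h)w$ obeys the bounds (4.2).

Lemma 4.4 gives first $\|w\|_2\lesssim\sigma^{3/2}$ and then $\|w\|_*\lesssim\sigma^2$. Hence
$$\|w\|_6\le\|w\|_2^{1/3}\|w\|_\infty^{2/3}\lesssim\sigma^{7/6}.$$
By (3.4), $\sigma\lesssim\delta+\sigma^{7/6}$. As $\sigma$ is small, $\sigma\lesssim\delta$. With Proposition 4.3 this proves the estimates for $p$, and hence for $u$. From (3.3) and Lemma A.1(i),
$$\|y-\bar y\|_\infty\lesssim\|\hat e\|_\infty+\|w\|_*\lesssim\delta^2 .$$
On $\{d<-\sigma\}$ we have $\bar y=0$ and $g_0/2\le\beta(y)\le c_1(|y|/\delta^2)^k$, which gives the lower bound.

(ii) *Stationary points in the ball belong to $\mathcal U$.* It suffices to consider stationary points with $\delta\to0$ and $\|u-\bar u\|_2\to0$, and to prove that $\|p-\bar p\|_\infty\to0$.

We have $\|y-\bar y\|_\infty\to0$ and $\|\nabla_hp\|_2\lesssim1$. Comparison with $x_i(1-x_i)$ gives $|p|\lesssim\operatorname{dist}(\cdot,\partial\Omega)$. So $u$ and $\Delta_hy$ are bounded, and $f+u>0$ on a fixed neighborhood of $\partial\Omega$. As in Lemma 3.2(ii), for each fixed $s\in(0,d_0]$ we eventually have $y\ge0$ on $\{d>s\}$.

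Let $0\le\zeta\in C_c^\infty(\operatorname{int}\Lambda)$. The state equation gives
$$-(f+u,\zeta|p|)_h=(\beta(y),\zeta|p|)_h-(\nabla_hy,\nabla_h(\zeta|p|))_h .$$
The first term on the right tends to zero, because $\beta(y)\le|\beta'(y)|\,|y-\bar y|$ by convexity and $\|\beta'(y)p\|_1\lesssim1$. The second tends to zero, because $\nabla_hy\to0$ on $\operatorname{supp}\zeta$ by the gradient estimate. Hence $\|\zeta p\|_1\to0$.

Since $-\Delta_h|p|\lesssim1$, the local maximum principle gives $p\to0$ uniformly on $N_{-s}$. For the $s$-layer potential $c':=s^{-2}\chi_{\{d<-s\}}$ we thus have $(-\Delta_h+c')|p|\lesssim1$ eventually. Comparison and Lemma 3.1(ii) yield $|p|\lesssim s$ on $N_s$. As $s$ is arbitrary, (3.6) proves the claim.

(iii) *Existence.* Let $u$ minimize $j_h$ subject to $a\le u\le b$ and $\|u-T\bar u\|_2\le\eta'$, where $\eta'$ is smaller than the radius in Assumption 2.1(ii). As $\delta\to0$, a subsequence satisfies $Eu\rightharpoonup u^*$ in $L^2$, where $u^*$ is feasible and $\|u^*-\bar u\|_{L^2}\le\eta'$.

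For $z:=S_h(u)-S_h(Tu^*)$, monotonicity and Rellich's theorem give
$$\|\nabla_hz\|_2^2\le(Eu-u^*,Ez)+\mathcal O(h)\to0 .$$
Also $\|S_h(Tu^*)-S(u^*)\|_\infty\to0$, by Lemma 3.2(i), density and Lipschitz continuity. Therefore
$$j(u^*)\le\liminf j_h(u)\le\limsup j_h(u)\le\lim j_h(T\bar u)=j(\bar u).$$
This forces $u^*=\bar u$ and $\|u\|_2\to\|\bar u\|_{L^2}$, hence $\|u-T\bar u\|_2\to0$. The additional constraint is thus inactive. The same argument without this constraint proves the assertion on global solutions. $\square$

*Remark 4.6* The global regularizations of [7] vanish for $r\le0$ and equal $r-\varepsilon/2$ for $r\ge\varepsilon$. In between, $\max^g_\varepsilon(0,r)=r^2/(2\varepsilon)$ and $\max^G_\varepsilon(0,r)=r^3/\varepsilon^2-r^4/(2\varepsilon^3)$. The penalty $\alpha^{-1}\max_\varepsilon(0,-y)$ fits Definition 2.2 as follows.

| Regularization | Smoothing | $k$ | Order $\delta^2$ of the state error | Condition (2.3) |
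|---|---|---|---|---|
| $\max^g_\varepsilon$, $\max^G_\varepsilon$ | $\varepsilon\le\alpha$ | 1 | $\alpha$ | $\delta^2\ge h$ |
| $\max^g_\varepsilon$ | $\varepsilon=\alpha$ | 2 | $\alpha$ | $\delta^2\ge h^{4/3}$ |
| $\max^g_\varepsilon$ | $\varepsilon$ fixed | 2 | $(\alpha\varepsilon)^{1/2}$ | $\delta^2\ge h^{4/3}$ |
| $\max^G_\varepsilon$ | $\varepsilon=\alpha$ | 3 | $\alpha$ | $\delta^2\ge h^{3/2}$ |
| $\max^G_\varepsilon$ | $\varepsilon$ fixed | 3 | $(\alpha\varepsilon^2)^{1/3}$ | $\delta^2\ge h^{3/2}$ |

The first and third rows give the exponents reported in [7]. The test problem used there has a biactive set of positive measure, however, and is not covered by Assumption 2.1. We do not claim that (2.3) is necessary.

## 5 The algorithm

As in the multigrid analysis of [7], the penalty is now twice continuously differentiable on the relevant range: we assume $k\ge3$. Let $u_h$ be a stationary point from Theorem 4.5, so that $\|u_h-\bar u\|_6\lesssim\delta^{7/6}$. Put
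$$\mathcal B:=\{u\in\mathcal U:\|u-u_h\|_6\le\delta^{9/8}\},\qquad\gamma:=\tfrac13\min(\tfrac18,\tfrac1k).$$

**Lemma 5.1** *For $u,u'\in\mathcal B$,*
$$\|F_h(u)-F_h(u')-M_h(u-u')\|_6\lesssim\delta^\gamma\|u-u'\|_6 .$$
*Moreover, $u_h$ is the only stationary point in the ball of Theorem 4.5.*

*Proof* On $\mathcal B$ we have $\sigma\lesssim\delta$. By Lemma 3.2(ii), the potentials $-\beta'(y)$ and the secant potentials between any two such states are $C\delta$-layer potentials. Let $N=N_{C'\delta}$ contain all stencils that meet their supports. By Lemma 3.1(ii), (3.2), (3.3) and the gradient estimate,
$$|y|\lesssim\delta^2,\qquad|\nabla_hy|+|p|\lesssim\delta\qquad\text{on }N .$$
Further, $|\beta''|\lesssim\delta^{-4}$ and $|\beta'''|\lesssim\delta^{-6}$ on the range (3.2).

(i) *The adjoint state in the layer.* We show that
$$\|p-\theta\cdot Dy\|_{2,N}\lesssim\delta^{13/8}\qquad\text{for }u\in\mathcal B.\tag{5.1}$$
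Let $y^h,p^h$ belong to $u_h$. For this control, the first term on the right of (4.3) has norm $\mathcal O(\delta^{3/2})$ in $\|\cdot\|_L$. Lemma 3.1(iii) and $\bar\rho|_N=0$ give (5.1), even with $\delta^2$.

For general $u\in\mathcal B$, Lemma 3.1 gives
$$\|y-y^h\|_{\infty,N}\lesssim\delta^{17/8},\qquad\|D(y-y^h)\|_{2,N}\lesssim\delta^{13/8},\qquad\|p^h\|_{2,N}\lesssim\delta^{3/2}.$$
Test $L(p-p^h)=y^h-y+(\beta'(y)-\beta'(y^h))p^h$ with $p-p^h$. Lemma 3.1(iii) yields $\|p-p^h\|_L\lesssim\delta^{5/8}$ and then $\|p-p^h\|_{2,N}\lesssim\delta^{13/8}$. This proves (5.1).

(ii) *The derivative.* Let $\|v\|_6=1$, $z:=L^{-1}v$, $\dot p:=p_h'(u)v$ and $c:=-\beta'(y)$. Then $L\dot p=-z+\beta''(y)zp$. Since $|\beta''(y)zp|\lesssim\delta^{-2}\chi_N$, Lemma 3.1(i) gives $\|\dot p\|_\infty\lesssim1$. Applying $\theta\cdot D$ to $Lz=v$, we obtain
$$L(\dot p-\theta\cdot Dz)=B_hz-z-\theta\cdot Dv+m,\qquad m:=\beta''(y)zp+\theta\cdot(D(cz)-cDz).$$
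The function $m$ is supported in $N$. By Taylor's formula,
$$m=\beta''(y)\,z\,(p-\theta\cdot Dy)+\mathcal O\big(h\delta^{-4}|z|+h\delta^{-3}\max|\nabla_hz|\big),$$
with the maximum taken over the stencil. From (5.1) and Lemma 3.1(ii), (iv) we get $\|m\|_2\lesssim\delta^{-11/8}+h\delta^{-5/2}$. By Lemma 3.1(iv) and duality,
$$\|L^{-1}m\|_2\lesssim\delta^{3/2}\|m\|_2\lesssim\delta^{1/8}+h/\delta .$$
Lemma 4.1 now gives $\|\dot p-TKEv\|_2\lesssim\delta^{3\gamma}$. Both functions are bounded in $\ell^\infty$, so $\|\dot p-TKEv\|_6\lesssim\delta^\gamma$.

(iii) *The projection.* Integrate (ii) along the segment from $u'$ to $u$. Outside an $\mathcal O(\delta)$-neighborhood of $\Sigma$, Lemma 3.2(iv) gives $F_h(u)-F_h(u')=\nu^{-1}\chi_{\mathcal I}(p_h(u)-p_h(u'))$, and $M_h=\nu^{-1}\chi_{\mathcal I}TKE$ there. Inside it, all terms are pointwise $\mathcal O(\|u-u'\|_6)$ and contribute $\mathcal O(\delta^{1/6})\|u-u'\|_6$. This proves the estimate.

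By Theorem 4.5, all stationary points in the ball lie in $\mathcal B$. Uniqueness follows from Lemma 4.4. $\square$

Let $h_\ell:=2^{-\ell}h_0$ and $\delta_\ell:=h_\ell^{k/(k+1)}$. Thus, unlike in [7], each level of a cycle has its own penalty. We index $F,M,T,E$ and the stationary point $u_\ell$ by the level, and put $A_\ell(u):=u-F_\ell(u)$. Full weighting $I_\ell^{\ell-1}$ and multilinear interpolation $I_{\ell-1}^\ell$ satisfy
$$I_\ell^{\ell-1}T_\ell=T_{\ell-1},\qquad E_\ell I_{\ell-1}^\ell=E_{\ell-1}.\tag{5.2}$$
The cycle below is Hackbusch's method of the second kind, as used in [7]. We include the scaling of the defect from nonlinear multigrid methods [6], and we only need approximations $\tilde u_i$ of the coarse solutions.

---

**Algorithm 1** ($\mathrm{MG}_\ell(u,r)$: one cycle for $A_\ell(u)=r$)

**Data:** $\omega>0$ and approximations $\tilde u_i$ of $u_i$ for $i<\ell$.

1. If $\ell=0$, return the solution with $\|u-u_0\|_6\le\delta_0^{9/8}$.
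2. Set $u':=F_\ell(u)+r$.
3. Set $r':=A_{\ell-1}(\tilde u_{\ell-1})+\omega I_\ell^{\ell-1}(A_\ell(u')-r)$.
4. Starting from $v:=\tilde u_{\ell-1}$, apply $v\leftarrow\mathrm{MG}_{\ell-1}(v,r')$ twice.
5. Return $u'-\omega^{-1}I_{\ell-1}^\ell(v-\tilde u_{\ell-1})$.

---

The *nested iteration* starts with $\tilde u_0:=u_0$. For $\ell\ge1$ it computes $\tilde u_\ell$ by $\lceil2/\gamma\rceil$ cycles with $r=0$, starting from $P(0)+I_{\ell-1}^\ell(\tilde u_{\ell-1}-P(0))$.

**Theorem 5.2** *Let Assumption 2.1 hold, let $k\ge3$, and put $\varrho_\ell:=\delta_\ell^{8/7}$. For sufficiently small fixed $\omega$ and $h_0$, the following holds on all levels $\ell$.*

(i) *If $\|\tilde u_i-u_i\|_6\le\varrho_i$ for $i<\ell$ and $\|u-u_\ell\|_6\le\varrho_\ell$, then*
$$\|\mathrm{MG}_\ell(u,0)-u_\ell\|_6\le\delta_\ell^{\gamma/2}\|u-u_\ell\|_6 .$$

(ii) *The nested iteration satisfies $\|\tilde u_\ell-u_\ell\|_6\le\delta_\ell^2$ and $\|S_{h_\ell}(\tilde u_\ell)-\bar y\|_\infty\lesssim h_\ell^{2k/(k+1)}$.*

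(iii) *Let $n\ge2$, and weight each solution of (2.2) by its number of unknowns. Then computing $\tilde u_\ell$ costs a bounded number of solutions of (2.2) on level $\ell$, plus $\mathcal O(2^\ell)$ problems on the coarsest grid.*

*Proof* (i) All discrete norms are $\|\cdot\|_6$. We prove the following by induction. If $r=A_\ell(u^*)$ with $\|u^*-u_\ell\|\le2\varrho_\ell$, and $e:=u-u^*$ satisfies $\|e\|\le\varrho_\ell$, then one cycle reduces the error by a factor $\zeta_\ell\le1$. Clearly $\zeta_0=0$.

Since $\|v\|_\infty\le h^{-1/2}\|v\|_6$ and $\delta_\ell\le h_\ell^{3/4}$, the whole ball of radius $\delta_\ell^{9/8}$ about $u_\ell$ lies in $\mathcal U$. All arguments of $F_\ell$ below are within $C\varrho_\ell\le\delta_\ell^{9/8}$ of $u_\ell$, and likewise on level $\ell-1$. So Lemma 5.1 applies.

Write $\approx$ for equality up to $\mathcal O(\delta_\ell^\gamma\|e\|)$, and put $\psi:=ME_\ell e$. Lemma 5.1 and (4.4) give
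$$u'-u^*\approx T_\ell\psi,\qquad A_\ell(u')-r\approx T_\ell(I-M)\psi .$$
By (5.2) and (4.4), the restricted defect is $\approx(I-M_{\ell-1})T_{\ell-1}\psi$. In particular it is $\mathcal O(\|e\|)$.

For small $\omega$, Lemmas 4.4 and 5.1 and the contraction principle give a solution $v^*$ of $A_{\ell-1}(v^*)=r'$ with
$$\|v^*-\tilde u_{\ell-1}\|\le C\omega\|e\|\le\varrho_{\ell-1},\qquad\omega^{-1}(v^*-\tilde u_{\ell-1})\approx T_{\ell-1}\psi .$$
The induction hypothesis gives $\|v-v^*\|\le C\omega\zeta_{\ell-1}^2\|e\|$. Finally $T_\ell\psi\approx I_{\ell-1}^\ell T_{\ell-1}\psi$, again by (5.2) and (4.4). We can therefore take
$$\zeta_\ell=C(\delta_\ell^\gamma+\zeta_{\ell-1}^2).$$
Since $\delta_{\ell-1}\le2\delta_\ell$, a small $h_0$ gives $\zeta_\ell\le2C\delta_\ell^\gamma\le\delta_\ell^{\gamma/2}$ for all $\ell$.

(ii) The function $\bar u-P(0)$ vanishes on $\partial\Omega$, is Lipschitz continuous, and is piecewise $W^{2,6}$. Its interpolation error in $\|\cdot\|_6$ is thus $\mathcal O(h^{7/6})$. By induction, the starting error on level $\ell$ is at most $C\delta_\ell^{7/6}\le\varrho_\ell$. The cycles reduce it to at most $\delta_\ell\varrho_\ell\le\delta_\ell^2$. The bound for the state follows from Theorem 4.5 and the Lipschitz continuity of $S_h$.

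(iii) A cycle on level $\ell$ evaluates $F_{\ell-i}$ at most $C2^i$ times, and $\sum_i2^i2^{-ni}<\infty$. Summation over the levels of the nested iteration gives another geometric series. $\square$

## 6 Examples

If $y_d\le0$, then $j$ is strongly convex, since $S$ is pointwise convex and nonnegative [13]. In this case, and without control constraints, a control with Assumption 2.1(i) and $\nu\bar u=\bar p$ is the unique solution and satisfies all of Assumption 2.1.

This provides examples in every dimension and for every smooth $\Lambda$. Choose $\bar y$ smooth and positive in $\Omega^+$, equal to $d^2$ near $\Gamma$ and to $(-\Delta)^{-1}1$ near $\partial\Omega$, and zero on $\Lambda$. With $\nu=1$ and $A:=\max\bar y$, put $\bar u:=-A\,G1$. On $\Omega^+$ put $f:=-\Delta\bar y-\bar u$ and $y_d:=\bar y-A$, and extend both smoothly with negative values on $\Lambda$.

We now show that the accuracy in Theorem 4.5 can be lost when the penalty is removed. Let $n=\nu=1$, $a=-\infty$, $b=\infty$ and
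$$Y(x):=x(\tfrac13-x)^2,\qquad Q(x):=x(x-\tfrac13).$$
On $[0,\frac25]$ put $f:=-Y''-Q$ and $y_d:=Y-2$. Extend both smoothly and symmetrically about $\frac12$, with negative values on $[\frac25,\frac35]$. The solution is symmetric, with $(\bar y,\bar u)=(Y,Q)$ on $[0,\frac13]$ and $\bar y=\bar u=0$ on $[\frac13,\frac23]$. Assumption 2.1 holds, since $y_d<0$.

A point of the unpenalized discrete MPEC is *C-stationary* if $u=p$ and, at all nodes,
$$
\begin{gathered}
-\Delta_hy=f+p+\xi,\qquad-\Delta_hp=y_d-y+\lambda,\\
y\ge0,\quad\xi\ge0,\quad y\xi=y\lambda=p\xi=0,\quad p\lambda\le0 .
\end{gathered}\tag{6.1}
$$
All local solutions of the discrete MPEC have this property (cf. [1, Theorem 4.1]).

**Theorem 6.1** *In this example there is $c>0$ such that, for all sufficiently small $h=2^{-\ell}$, every solution of (6.1) satisfies $\|y-\bar y\|_2\ge ch$.*

*Proof* Suppose that $\|y-\bar y\|_2=o(h)$ along a subsequence. Then $y\to\bar y$ uniformly, and $y>0$ on $[\frac1{12},\frac14]$. Let $x_h$ be the first node to the right of $\frac14$ at which $y$ vanishes.

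The operator $\Delta_h$ is exact on cubics. Hence $e:=y-Y$ and $q:=p-Q$ solve $-\Delta_he=q$ and $\Delta_hq=e$ between $\frac1{12}$ and $\min(x_h,\frac25)$. This recursion has a four-dimensional solution space, and its fundamental solutions converge, with their difference quotients, to those of $e''''+e=0$. Therefore, up to the last node of this interval,
$$|e|+|\partial^-e|+|q|\lesssim\|e\|_{2,[1/12,1/4]}=o(h).$$
Since $\bar y=0<Y$ on $(\frac13,\frac25]$, it follows that $x_h\to\frac13$.

Write $x_h=\frac13+t_hh$. From $y(x_h)=0$, $Y'(\frac13)=0$ and $Y''(\frac13)=\frac23$ we get
$$h^{-2}y(x_h-h)=(\tfrac23+o(1))(\tfrac12-t_h)+o(1).$$
The state equation at $x_h$ reads
$$h^{-2}y(x_h-h)+h^{-2}y(x_h+h)+\xi(x_h)=\tfrac23+o(1).\tag{6.2}$$
All terms on the left are nonnegative, so $|t_h|\le\frac12+o(1)$. As the grid is dyadic, $t_h=\pm\frac13$. Thus $p(x_h)=\pm h/9+o(h)\ne0$, and (6.1) forces $\xi(x_h)=0$. The first term in (6.2) is at most $\frac59+o(1)$. Hence $y(x_h+h)>0$.

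Testing the adjoint equation with $p$ gives $\|\nabla_hp\|_2\lesssim1$, so $p$ is uniformly Hölder continuous. Consequently $f+p\le-\frac13$ on $[x_h,x_h+s]$ for a fixed $s\in(0,\frac14)$. On this interval $\Delta_hy\ge\frac13$ wherever $y>0$. Starting from $y(x_h+h)>y(x_h)=0$, induction gives $y(x)\ge(x-x_h-h)^2/6$ at its nodes $x>x_h$. This contradicts $y\to0$ on $[\frac13,\frac23]$. $\square$

For the same data and grids, Theorem 4.5 gives the error $\mathcal O(h^{2k/(k+1)})$. So the penalty parameter should be kept at the scale (2.3) for the sake of accuracy, and not only to save work.

## Appendix

The following facts do not depend on the control problem. "Piecewise" refers to the components of $\Omega\setminus(\Gamma\cup\Sigma)$, and $U_s$ is the $s$-neighborhood of $\Gamma\cup\Sigma$.

**Lemma A.1** *Let (2.3) hold, $c\ge0$ and $L=-\Delta_h+c$.*

(i) *$L$ satisfies the comparison principle, $0\le L^{-1}c\le1$, and*
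$$\|L^{-1}\psi\|_\infty+\|\nabla_hL^{-1}\psi\|_2\lesssim\|\psi\|_2,\qquad\|cL^{-1}\psi\|_1\le\|\psi\|_1,\qquad\|L^{-1}\psi\|_\infty\lesssim\|\psi\|_* .$$

(ii) *For $v\in\mathcal W$ and a large $r=r(k)$ we have $\|Tv-v\|_\infty\lesssim\delta^2\|v\|_{W^{2,r}}$. If $v=0$ on $\partial\Omega$, the same bound holds for $Rv-v$.*

(iii) *For concentric balls $B_s\subset B_{2s}\subset\Omega$ with $s/h$ large,*
$$
\begin{aligned}
\|\nabla_hv\|_{\infty,B_s}&\lesssim s^{-1}\|v\|_{\infty,B_{2s}}+s\|\Delta_hv\|_{\infty,B_{2s}},\\
\max\nolimits_{B_s}v&\lesssim\min\nolimits_{B_s}v+s^2\|\Delta_hv\|_{\infty,B_{2s}}&&\text{if }v\ge0,\\
\max\nolimits_{B_s}v&\lesssim s^{-n}\|v\|_{1,B_{2s}}+s^{2-n/2}\|\psi\|_{2,B_{2s}}&&\text{if }v\ge0,\ -\Delta_hv\le\psi .
\end{aligned}
$$

(iv) *Let $V$ have piecewise $H^1$-norm at most one. Then its total variation is $\mathcal O(1)$, and $\|V\|_{L^2(U_s)}\lesssim s^{1/2}$. Local averages of $V$ on the scale $h$ differ from $V$ by $\mathcal O(h^{1/2})$ in $L^2$. This applies to $ETV$ and, if $V=\partial_iZ$ with $Z\in H_0^1(\Omega)$, to the first differences of $TZ$ in direction $i$ and their shifts, viewed as piecewise constant functions.*

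(v) *If $s\ge h$ and $|m|\le s\chi_{U_s}$, then $\|m\|_2\lesssim s^{3/2}$ and $\|m\|_*\lesssim s^2$. For every $m$ we have $\|\chi_{\mathcal I}m\|_*\lesssim\|m\|_*$.*

*Proof* By odd reflection and the discrete Marcinkiewicz multiplier theorem [8], the operators $\partial_i^\pm\partial_l^\pm\Delta_h^{-1}$ are uniformly bounded on $\ell^r$ for $1<r<\infty$.

(i) The matrix $L$ is an M-matrix, $L^{-1}\le(-\Delta_h)^{-1}$ entrywise, and $L1\ge c$. The energy estimate, the discrete embedding $H^2\subset L^\infty$ and the symmetry of $L$ give all but the last bound. For $z=L^{-1}\psi$ they imply $\|z\|_2+\|\Delta_hz\|_1\lesssim\|\psi\|_1$. The case $r=4$ above, the embedding $W^{1,4}\subset L^\infty$ and duality give $\|\nabla_hz\|_1\lesssim\|\Delta_hz\|_1$. The last bound follows by duality.

(ii) Let $T^{(i)}$ average in all variables except $x_i$. Then $T\Delta v=\sum_i\partial_i^+\partial_i^-T^{(i)}v$, and so
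$$Rv-v=\sum_i\Delta_h^{-1}\partial_i^+\partial_i^-(T^{(i)}v-v).$$
By the Bramble–Hilbert lemma, $Tv-v$ and $T^{(i)}v-v$ are $\mathcal O(h^2\|v\|_{W^{2,r}})$ in $\ell^r$. It remains to use the inverse inequality and $h^{2-n/r}\le\delta^2$.

(iii) These are the discrete interior gradient estimate [3], Harnack inequality and local maximum principle [11]. To obtain the $\ell^2$-norm of $\psi$ in the last one, first subtract the solution with right hand side $|\psi|\chi_{B_{2s}}$ on a circumscribed cube, and bound it by (i) and scaling.

(iv) The first two assertions follow from the trace theorem on each piece. Splitting into a strip of width $|x|$ around the interfaces and $\partial\Omega$ and its complement gives $\|V(\cdot+x)-V\|_{L^2}\lesssim|x|^{1/2}$. This implies the assertion on averages.

(v) The $W^{1,1}$-trace theorem on parallel hypersurfaces, applied to $E|v|$, gives $\|v\|_{1,U_s}\lesssim s(\|v\|_1+\|\nabla_hv\|_1)$. The first assertions follow. For the last one use $\|\nabla_h(\chi_{\mathcal I}v)\|_1\lesssim\|\nabla_hv\|_1+h^{-1}\|v\|_{1,U_{2h}}$. $\square$

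## References

1. Ahmad Ali, A., Deckelnick, K., Hinze, M.: Global minima for optimal control of the obstacle problem. ESAIM Control Optim. Calc. Var. **26** (2020). arXiv:1810.08556
2. Alinhac, S.: Existence d'ondes de raréfaction pour des systèmes quasi-linéaires hyperboliques multidimensionnels. Commun. Partial Differ. Equ. **14**, 173–230 (1989)
3. Brandt, A.: Estimates for difference quotients of solutions of Poisson type difference equations. Math. Comput. **20**, 473–499 (1966)
4. Christof, C., Wachsmuth, G.: On second-order optimality conditions for optimal control problems governed by the obstacle problem. Optimization **70** (2021). arXiv:1906.09065
5. Giles, M., Ulbrich, S.: Convergence of linearized and adjoint approximations for discontinuous solutions of conservation laws. Parts 1 and 2. SIAM J. Numer. Anal. **48**, 882–904 and 905–921 (2010)
6. Hackbusch, W.: Multi-Grid Methods and Applications. Springer, Berlin (1985)
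7. Hintermüller, M., Kopacka, I.: A smooth penalty approach and a nonlinear multigrid algorithm for elliptic MPECs. Comput. Optim. Appl. **50**, 111–145 (2011)
8. Jovanović, B.S., Süli, E.: Analysis of Finite Difference Schemes. Springer, London (2014)
9. Kinderlehrer, D., Stampacchia, G.: An Introduction to Variational Inequalities and Their Applications. SIAM, Philadelphia (2000)
10. Kunisch, K., Wachsmuth, D.: Sufficient optimality conditions and semi-smooth Newton methods for optimal control of stationary variational inequalities. ESAIM Control Optim. Calc. Var. **18**, 520–547 (2012)
11. Kuo, H.-J., Trudinger, N.S.: Linear elliptic difference inequalities with random coefficients. Math. Comput. **55**, 37–53 (1990)
12. Meyer, C., Thoma, O.: A priori finite element error analysis for optimal control of the obstacle problem. SIAM J. Numer. Anal. **51**, 605–628 (2013)
13. Mignot, F.: Contrôle dans les inéquations variationnelles elliptiques. J. Funct. Anal. **22**, 130–185 (1976)
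14. Schiela, A., Wachsmuth, D.: Convergence analysis of smoothing methods for optimal control of stationary variational inequalities with control constraints. ESAIM Math. Model. Numer. Anal. **47**, 771–787 (2013)
15. Serfaty, S., Serra, J.: Quantitative stability of the free boundary in the obstacle problem. Anal. PDE **11**, 1803–1839 (2018)
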